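# Edit the Edit: Weak Editors, Imperfect Validators, and a Threshold Theorem for Shortcut Mitigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing $k$ shortcuts by generative editing takes a chain of about $k$ edits. Each may miss its target or corrupt the label, and these errors compound.

We prove that they can be corrected below a sharp threshold that does not depend on $k$. Suppose that on every input an editor randomizes its shortcut with probability at least $\eta$, alters the core or another shortcut with probability at most $\delta$, and is otherwise arbitrary. Suppose also that a class of Vapnik–Chervonenkis (VC) dimension $d$ can detect such changes. For fixed $\delta<\eta/2$, $\widetilde O(kd)$ edits erase all $k$ shortcuts from any input, with no labels and no audit. The worst error over all shortcut shifts can then be minimized and certified from in-distribution data. For $\delta\ge\eta/2$, no method beats chance in the worst case, even with unlimited data. For edits that randomize only gradually, the threshold is $\eta$ times their conductance.

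An edit is validated by editing it again. For a finite class $\mathcal H$ of decoders, this gives a validator with an $O(\log|\mathcal H|)$ mistake bound, although it is never told a correct answer. We also determine, up to logarithms, how many edits are needed to adapt to a shift. In contrast, augmentation that fixes its chains in advance needs exponentially many edits at any fixed $\delta>0$.

## 1 Introduction

Shortcuts come in numbers, and suppressing one can strengthen another (Li et al., 2023). Exact interventions on all of them give robustness (Veitch et al., 2021). Generated edits fall well short of this ideal. Alavi (2026a) reports $94\%$ worst-group accuracy on UrbanCars with a library of exact edits and $72\%$ with generated ones. That paper also derives a false-accept tolerance for a linear model whose errors are independent of the input.

Can generated edits ever replace exact ones? There are three obstacles. First, **errors compound**: at error rate $\delta$, a chain of $k$ edits is clean with probability $(1-\delta)^k$. Second, **errors depend on content**: an editor may damage the object precisely when it conflicts with the background. Third, **editors are weak**: they often leave the shortcut unchanged, or redraw it to match the remaining shortcuts.

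For circuits built from unreliable gates, von Neumann (1956) showed that a small constant error rate permits computation of any length. We prove an analogous theorem for edits and find its exact threshold.

**Contributions.**

- **A sharp threshold** (Theorem 1, Corollary 2). Below it, weak editors yield robustness on all $2^k$ flip groups, together with a worst-group certificate. At the threshold, the label can be unidentifiable.
- **Validation without labels** (Theorems 3 and 4). Re-editing replaces the auditor. An online version attains the optimal number of edits up to logarithms.
- **What cannot be dropped** (Proposition 5). Filtering during the chain and access to deployment inputs are both necessary for subexponential cost.

## 2 Setup: Shortcuts, Editors, and Validators

**Data.** An input $x\in\mathcal X$ has a *core* $c(x)$, with values in an arbitrary space, and *shortcuts* $z_1(x),\dots,z_k(x)\in\{\pm1\}$. These maps are unknown and may be nonlinear. Inputs with the same core and shortcuts differ in their *rendering*. The training law $P$ of $(X,Y)$, with $Y\in\{\pm1\}$, is arbitrary. Spaces are standard Borel, and function classes satisfy the usual measurability conditions.

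**Shifts.** A *shift* is a law $Q$ under which $(c(X),Y)$ has the same distribution as under $P$. A *flip group* is a shift in which a fixed set of shortcuts disagrees with $Y$ and the rest agree. In the *reversed group*, all disagree. Under partial coverage, the uncovered shortcuts are counted as part of the core. We write $\mathrm{err}_Q(f)=\mathbb P_Q(f(X)\ne Y)$.

**Ideal edits.** The *$j$-orbit* $O_j(x)$ consists of the inputs that agree with $x$ on the core and on all shortcuts other than $j$. Each $j$-orbit $O$ carries a law $\pi_O$ under which $z_j$ is uniform. The *ideal edit* $R_j$ is a Markov kernel that stays within each $j$-orbit. It is *randomizing* if $R_j(x,\cdot)=\pi_O$ for $x\in O$. This is the main case, but we allow slower edits too.

**Assumption 1 (Ideal edits mix).** There are $\phi\in(0,\frac12]$ and an integer $r\ge1$ such that, for every $j$-orbit $O$, every $x\in O$ and every $S\subseteq O$ with $\pi_O(S)\le\frac12$,
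$$\int_S R_j(u,O\setminus S)\,d\pi_O(u)\ge\phi\,\pi_O(S),\qquad \tfrac12\pi_O\le R_j^r(x,\cdot)\le2\pi_O .$$

Thus $\phi$ is a conductance and $r$ is a mixing time. Randomizing edits have $\phi=\frac12$ and $r=1$.

**Editors and validators.** The learner cannot sample $R_j$. It draws independent samples from $\kappa_j(x,\cdot)$, the law of an edit of $x$ that its existing validator has accepted. A *false accept* is an output outside $O_j(x)$. This includes side effects on other shortcuts.

**Assumption 2 (Weak editors).** For all $j$ and $x$,
$$\kappa_j(x,\cdot)\ge\eta\,R_j(x,\cdot),\qquad \kappa_j\big(x,\mathcal X\setminus O_j(x)\big)\le\delta .$$

The editor is otherwise arbitrary, and all its failures may depend on $x$. Without loss of generality $\delta\le1-\eta$. The distance to the threshold is
$$\gamma=\eta\phi-\delta .$$

**Model class.** The learner knows $\eta,\delta,\phi,r$ and a class $\mathcal G$ of $\pm1$-valued functions of VC dimension $d\ge1$.

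**Assumption 3 (Visibility).** The class $\mathcal G$ contains $z_1,\dots,z_k$. Whenever an edit changes the core, it changes the value of some $g\in\mathcal G$ that depends on the core alone.

The learner is not told which functions these are. If core changes flip the label, as in Alavi (2026a), the second condition holds as soon as $\mathcal G$ contains the labeling function. A map is *$j$-invariant* if it is constant on every $j$-orbit. The notation $\widetilde O$ hides logarithmic factors.

## 3 Theory

Section 4 describes the algorithms, and Appendix A contains the proofs.

### 3.1 The threshold

**Theorem 1 (Threshold theorem).**

(i) *Below the threshold.* Let Assumptions 1–3 hold with $\delta<\eta\phi$, and let $\beta\in(0,1)$. There is a randomized map $\mathsf S:\mathcal X\to\mathcal X$, which uses no labels and no data besides its argument, such that
$$\mathbb P\big(c(\mathsf Sx)\ne c(x)\big)\le\beta,\qquad \mathrm{TV}(\mathsf Sx,\mathsf S\bar x)\le\beta$$
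for all $x,\bar x$ with the same core. Here $\mathrm{TV}$ is total variation distance. For randomizing edits, $\mathsf S$ makes
$$\widetilde O\!\left(\frac{kd}{\eta\gamma^2}\right)$$
edits and accesses $\mathcal G$ only through empirical risk minimization (ERM). In general it makes $\widetilde O\big(kd\,r^2(2/\eta^2)^r\gamma^{-3}\big)$ edits.

(ii) *At or above the threshold.* Let $0<\eta\phi\le\delta\le1-\eta$, $t\in[k]$ and $\rho\in(\frac12,1]$. There are two problems satisfying Assumptions 1–3, with the same editors and the same class of at most $2k+2$ functions, such that:

- Labels are noiseless, and in training each shortcut independently agrees with the label with probability $\rho$. We have $r=\lceil1/\phi\rceil$, and the edits are randomizing if $\phi=\frac12$.
- Every learner with $n$ labelled examples, unlimited unlabelled examples and unlimited edits has expected error at least $\frac12\big(1-n(1-\rho)^t\big)$ on the reversed group of one problem.
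- The average false-accept rate of each edit type is at most $\delta t/k$ under every shift.

For randomizing edits, $\eta/2$ is the guaranteed probability of flipping the intended shortcut. The condition is therefore that *the editor flips its shortcut more often than it produces a false accept*. If false accepts are its only failure, then $\eta=1-\delta$ and the threshold is $1/3$.

With $\rho=1$, part (ii) gives chance-level error for every $n$. With $t=k$, it rules out polynomial sample size for fixed $\rho<1$. With $\rho=t=1$, it shows that an audited *average* rate as low as $\delta/k$ guarantees nothing. A constant tolerance requires control of individual inputs.

**Corollary 2 (Worst-group learning and certification).** Assume the conditions of Theorem 1(i).

(a) Let $f$ be any classifier, and let $\widehat{\mathrm{err}}$ be the error of $f\circ\mathsf S$ on $n_{\rm v}$ fresh examples from $P$. With probability at least $1-\alpha$, every shift $Q$ satisfies
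$$\mathrm{err}_Q(f\circ\mathsf S)\le\widehat{\mathrm{err}}+\sqrt{\frac{\ln(1/\alpha)}{2n_{\rm v}}}+\beta .$$

(b) Let $f^\star\in\mathcal G$ depend on the core alone, and take $\beta=\varepsilon/4$. Let $\hat f$ be the ERM over $\mathcal G$ on $O\big((d+\log(1/\alpha))/\varepsilon^2\big)$ examples $(\mathsf SX_i,Y_i)$. With probability at least $1-\alpha$,
$$\sup_Q\mathrm{err}_Q(\hat f\circ\mathsf S)\le\mathrm{err}_P(f^\star)+\varepsilon .$$

The certificate of Alavi (2026a) covers mixtures of single edits, assumes content-independent validation, and uses an audit. Part (a) covers all shifts, including groups absent from training. Its price is Assumptions 1–3 and editing at test time.

*Remark 1 (Gradual edits).* Let the rendering consist of $n$ bits. Suppose the ideal edit resamples each of them, and $z_j$, independently with probability $\tau$. Its spectral gap is $\tau$, so we can take $\phi=\tau/2$. Its $r$-step density is a product of $n+1$ factors $1\pm(1-\tau)^r$, so we can take $r=\lceil\tau^{-1}\ln(2n+2)\rceil$. The threshold $\eta\tau/2$ is independent of $n$, and the cost is polynomial in $n$.

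### 3.2 Validation without labels

A *query* $(j,x,x')$ asks whether $x$ and $x'$ lie in the same $j$-orbit. Put $\Lambda=1$ for randomizing edits, and $\Lambda=(r/\gamma)(2/\eta)^r$ otherwise.

For the online result we use a finite class $\mathcal H$ of *decoders* $h=(h_0,\dots,h_k)$. Call it *realizable* if it contains $h^\star=(h_0^\star,z_1,\dots,z_k)$, where $h_0^\star$ is a function of the core that changes whenever an edit changes the core.

**Theorem 3 (Self-validation).** Let Assumptions 1 and 2 hold with $\gamma>0$, and let $\beta\in(0,\frac1{10}]$.

(i) *One query.* There is a test using $\widetilde O(d\Lambda/\gamma^2)$ edits that, with probability at least $1-\beta$, answers "same" if $x'\in O_j(x)$, and "different" if some $j$-invariant $g\in\mathcal G$ has $g(x)\ne g(x')$. For randomizing edits it needs two ERM calls.

(ii) *Many queries.* Let $\mathcal H$ be realizable and $q\in(0,1]$. Consider at most $T$ adaptive queries, in each of which $x'$ is an edit of $x$, of any type. There is an online test that receives no feedback and whose number of mistakes $M$ satisfies
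$$\mathbb EM\le\frac{8\ln|\mathcal H|}{q}+32\beta T .$$
After each answer it makes $O(\Lambda\gamma^{-2}\log(\Lambda/\beta))$ edits with probability $q$, and none otherwise.

With $q=1$ and $\beta=1/(10T)$, the bound is $O(\log|\mathcal H|)$. This is the order that the halving algorithm guarantees when a human audits every edit. The cost per query does not depend on $\mathcal H$.

*Remark 2 (Other augmentations).* The proof of part (i) works for any partition of $\mathcal X$ into orbits. If the labeling function is invariant and belongs to $\mathcal G$, the test rejects label changes and keeps edits within the orbit. Labels therefore survive chains of any length, at a cost per step that is polylogarithmic in the length.

Part (ii) also lets us adapt to a given shift and then deploy a classifier that makes no edits. Suppose each $h\in\mathcal H$ comes with a classifier $f_h$, and $Y=f_{h^\star}(X)$ depends on the core alone. In the *adaptation problem*, the learner sees labelled examples from $P$ and unlabelled examples from a shift $Q$. It must output a classifier with expected error at most $\varepsilon$ on $Q$.

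**Theorem 4 (Edit complexity of adaptation).** Consider randomizing edits, with $0<\delta<\eta/2$ and $\varepsilon\le\frac19$.

(i) For every realizable $\mathcal H$, it suffices to use $O(\varepsilon^{-1}\log|\mathcal H|)$ examples of each kind and
$$\widetilde O\!\left(\frac{k\log|\mathcal H|}{\eta\,\varepsilon\gamma^2}\right)\ \text{edits}.$$

(ii) There are arbitrarily large classes for which every learner, even with unlimited examples, needs
$$\Omega\!\left(\frac{\delta\,k\log|\mathcal H|}{\varepsilon\gamma^2\log(k/\varepsilon)}\right)\ \text{edits}.$$

When $\delta$ is bounded away from zero, the bounds match up to logarithms.

### 3.3 What cannot be dropped

In this subsection, a learner sees a bounded number of examples and may edit those examples and their descendants. Its budget $T$ includes any edits of the test input. It is *open-loop* if it works in batches, each of which starts from unedited inputs and fixes its tree of edit calls in advance. Later batches may depend on earlier ones, and any filtering or training may follow. This covers standard data augmentation, consistency training and test-time augmentation.

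**Proposition 5 (Necessity).** For each learner below there is a problem satisfying Assumptions 1–3, with noiseless labels and $|\mathcal G|\le2k+2$, on which its expected error on some flip group is at least $\frac12(1-T\theta)$.

(i) *Open-loop learners.* For odd $k$, randomizing edits, $0<\delta<\frac13$ and $\eta=1-\delta$, we can take $\theta=(1-\delta)^{(k-1)/2}$.

(ii) *No deployment inputs.* If the learner sees only training examples and outputs a classifier that makes no edits, we can take $\theta=1/(2^k-1)$, even with exact edits.

(iii) *Slow edits.* For any learner, with $k=1$, $\delta=0$ and $\phi=\frac12$, we can take any $\theta>\eta^{r-1}$.

Theorem 1 solves the problems in (i) and (ii) with polynomially many edits. By (iii), its exponential dependence on $r$ is unavoidable when $\eta<1$.

## 4 Scrub: Edit–Re-edit–Test–Toggle

Fix a query $(j,x,x')$. The *leak* of a map $g$ at an input $u$ is
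$$\ell_g(u)=\kappa_j\big(u,\{v:g(v)\ne g(u)\}\big).$$
An invariant map has leak at most $\delta$ everywhere. A map that splits an orbit must leak more somewhere, since valid edits cross the split. A probe looks for such a place.

**Probe at level $\beta$.** For randomizing edits, the *sites* are $x$ and $x'$. Otherwise, put $p=\gamma(\eta/2)^r/9$ and run $\lceil3/p\rceil$ independent chains of $r$ edits of type $j$ from each of $x$ and $x'$. The sites are all inputs on these chains, including their starts. If there are $s$ sites, draw $m=\lceil8\gamma^{-2}\ln(s/\beta)\rceil$ fresh edits of each. The probe *refutes* $g$ if, at some site, more than $(\delta+\gamma/4)m$ of these edits change $g$.

**Online test.** Start with weight $1$ on each decoder. Write $h^{-j}$ for $h$ without its coordinate $j$. The *accusers* of a query are the decoders with $h^{-j}(x)\ne h^{-j}(x')$. Answer "different" if they hold more than half of the weight. Then, with probability $q$, run a probe. Halve the weight of each accuser whose $h^{-j}$ is refuted, and double the weight of every other accuser.

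This update rewards sensitivity to an edit, provided the decoder is stable under further edits. Consistency training penalizes that same sensitivity.

**From validation to erasure.** Even a perfect validator is not enough, because the editor can redraw each shortcut to match the others. We remove this bias by flipping shortcuts according to our own coins. A second edit type detects the flip: a valid edit of type $j\ne1$ changes $z_j$ exactly when it leaves the $1$-orbit.

> **Algorithm 1 (Scrub).** Input $x$. Set $J=r\lceil4\eta^{-r}\ln(4k/\beta)\rceil$.
>
> 1. For $j=2,\dots,k$, toss a fair coin. On heads, repeat at most $J$ times:
>    - Draw $x'\sim\kappa_j(x,\cdot)$. If the answer to $(j,x,x')$ is "different", discard $x'$.
>    - Otherwise ask $(1,x,x')$ and then set $x\leftarrow x'$. If that answer was "different", go to the next $j$.
> 2. Repeat $J$ times: draw $x'\sim\kappa_1(x,\cdot)$, and set $x\leftarrow x'$ if the answer to $(1,x,x')$ is "same".
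> 3. Return $x$.

## 5 Related Work

**Imperfect edits.** The closest work is Alavi (2026a), from which we take flip groups, randomizing edits and false accepts. Alavi (2026b) certifies average label-change rates per class using an external checker. Bai et al. (2025) treat linear predictors with sub-Gaussian noise in the pairs. The bounds of Feder et al. (2023), Wei et al. (2021) and HaoChen et al. (2021) retain a term for imperfect augmentation, even with infinite data. They need only average control of the errors. We assume input-wise control and obtain vanishing error.

**Re-editing and test-time edits.** Reber et al. (2025) use rewrites of rewrites to cancel side effects in an average treatment effect, assuming an additive reward and errors independent of the rewrite direction. Editing spurious attributes at test time appears in Cotta and Maddison (2024) and Matton et al. (2026). It is a form of self-correction (Blum et al., 1993).

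**Latent states.** Our ERM test uses the two-sample statistic of Kifer et al. (2004). Comparing observations through their transitions is familiar in reinforcement learning (Misra et al., 2020; Efroni et al., 2022). Those guarantees are polynomial in the number of latent states, which here is at least $2^k$. Efroni et al. also require the failure rate to shrink with the horizon.

**Online learning.** The online test builds on weighted majority (Littlestone and Warmuth, 1994) and label-efficient prediction (Cesa-Bianchi et al., 2005). Joshi et al. (2025) also bound unobserved mistakes by increasing weights, but their learner receives correct demonstrations. Balcan et al. (2026) amplify weak generators with a verifier learned from feedback. Our validator learns from the faulty editor alone.

## 6 Discussion

For a fixed editor quality below the threshold, more shortcuts increase the cost but do not reduce the attainable robustness. This suggests measuring false accepts per input, comparing them with the flip rate, and filtering after every step.

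The results are theoretical, and we have not tested the assumptions on real editors. Assumption 2 must hold on every input, including faulty outputs. Theorem 1 requires binary shortcuts and a rendering that every edit type can refresh. Only the one-query test for randomizing edits reduces to ERM. The other tests search the class.

## A Proofs

### A.1 Proof of Theorem 3

Fix $j$ and drop it from $R_j$ and $\kappa_j$. In the two lemmas, $g$ may have any range.

**Lemma 6.** Let $x,x'$ lie in the same orbit, with $g(x)\ne g(x')$. From one of these inputs, a chain of $r$ edits visits an input of leak at least $\delta+\gamma/2$ with probability at least $p=\gamma(\eta/2)^r/9$. For randomizing edits, one of $x,x'$ has such a leak itself.

*Proof.* Let $O$ be the orbit and $\pi=\pi_O$. The level sets of $g$ through $x$ and $x'$ are disjoint. So we may assume that $S=\{u\in O:g(u)=g(x)\}$ has $\pi(S)\le\frac12$. For randomizing edits, $\ell_g(x)\ge\eta\pi(O\setminus S)\ge\eta/2=\delta+\gamma$.

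In general, let
$$B=\{u\in S:R(u,O\setminus S)\ge\phi-\gamma/2\}.$$
Every $u\in B$ has $\ell_g(u)\ge\eta(\phi-\gamma/2)\ge\delta+\gamma/2$. By the conductance bound, $\phi\pi(S)\le\pi(B)+(\phi-\gamma/2)\pi(S)$, so $\pi(B)\ge\gamma\pi(S)/2$.

Let $H$ be the probability that the $R$-chain from $x$ visits $B$ by time $r$. Then
$$H\ge R^r(x,B)\ge\pi(B)/2\ge\gamma\pi(S)/4 .$$
From $S\setminus B$, the chain stays in $S$ with probability at least $\frac12$. Hence, with probability at least $2^{-r}$, it either visits $B$ by time $r$ or is in $S$ at time $r$. This gives
$$2^{-r}\le H+R^r(x,S)\le H+2\pi(S)\le9H/\gamma .$$
Since $\kappa\ge\eta R$, the law of an $r$-step $\kappa$-chain dominates $\eta^r$ times that of the $R$-chain. It therefore visits $B$ with probability at least $\eta^rH\ge p$. ∎

**Lemma 7.** A probe at level $\beta\le\frac1{10}$ makes $O(\Lambda\gamma^{-2}\log(\Lambda/\beta))$ edits. Moreover:

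(a) With probability at least $1-\beta$, it refutes no invariant map.

(b) If $x,x'$ share an orbit and $g(x)\ne g(x')$, it refutes $g$ with probability at least $\frac56$.

*Proof.* There are $s=O(\Lambda)$ sites, which gives the cost. Condition on the sites. By Hoeffding's inequality, more than $(\delta+\gamma/4)m$ edits of a given site leave its orbit with probability at most $e^{-m\gamma^2/8}\le\beta/s$. An invariant map changes only on such edits, so a union bound gives (a).

For (b), Lemma 6 shows that some site has leak at least $\delta+\gamma/2$, except with probability $(1-p)^{3/p}\le e^{-3}$. That site fails to refute $g$ with probability at most $e^{-m\gamma^2/8}\le\beta$. Finally, $e^{-3}+\frac1{10}<\frac16$. ∎

*Proof of Theorem 3(i).* Run $N\ge16$ independent probes at level $\beta/(2N)$. Answer "different" if some $g\in\mathcal G$ separates $x$ from $x'$ and is refuted by none of them. By Lemma 7(a), an invariant separator survives with probability at least $1-\beta/2$.

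Now suppose the inputs share an orbit. We use the $\varepsilon$-net bound of Blumer et al. (1989), with $\varepsilon=\frac12$. For a family of events with growth function $\Pi$, the probability that $N\ge16$ independent samples all miss some member of probability greater than $\frac12$ is at most $2\Pi(2N)2^{-N/4}$.

Apply this to the events "the probe refutes $g$", over all separators $g\in\mathcal G$. Each has probability at least $\frac56$. If a probe contains $b$ inputs, the event is determined by the values of $g$ on them. Sauer's lemma thus gives $\Pi(2N)\le(2Nb+1)^d$. Since $b=O(\Lambda\gamma^{-2}\log(\Lambda N/\beta))$, some $N=\widetilde O(d)$ makes the failure probability at most $\beta$.

For randomizing edits there is a simpler test. Let
$$\Delta=\sup_{g\in\mathcal G}\big|\kappa(x,\{g=1\})-\kappa(x',\{g=1\})\big|.$$
If the inputs share an orbit $O$, both laws dominate $\eta\pi_O$, so $\Delta\le1-\eta$. If an invariant $g$ separates them, then $\Delta\ge1-2\delta=1-\eta+2\gamma$.

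By VC uniform convergence (Anthony and Bartlett, 1999), $O((d+\log(1/\beta))/\gamma^2)$ edits of each input estimate all these probabilities to within $\gamma/3$, with probability at least $1-\beta$. So it suffices to compare the empirical $\Delta$ with $1-\eta+\gamma$. To compute it, label the two samples $+1$ and $-1$, run ERM, and repeat with the labels exchanged. ∎

*Proof of Theorem 3(ii).* The map $(h^\star)^{-j}$ is $j$-invariant. By realizability, $h^\star$ is an accuser exactly when the correct answer is "different". Let $\Psi$ be the total weight divided by the weight of $h^\star$. Initially $\Psi=|\mathcal H|$, and always $\Psi\ge1$.

Condition on the past and on the current query. Let $a$ be the accusers' share of the weight, and let $\xi$ be the factor by which a probe would multiply $\Psi$.

- *The correct answer is "same".* The weight of $h^\star$ is unchanged. By Lemma 7(b), each accuser's expected multiplier is at most $2\cdot\frac16+\frac12\cdot\frac56=\frac34$. Thus $\mathbb E\xi\le1-a/4$. A mistake means $a>\frac12$.
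- *The correct answer is "different".* The total weight grows by a factor of at most $1+a$. By Lemma 7(a), the weight of $h^\star$ doubles with probability at least $1-\beta$. Otherwise $\xi\le4$. Thus $\mathbb E\xi\le(1+a)/2+4\beta$. A mistake means $a\le\frac12$.

In both cases,
$$\mathbb E\ln\xi\le\mathbb E\xi-1\le-\tfrac18\mathbf 1[\text{mistake}]+4\beta .$$
The probe is run with probability $q$. Summing over the queries gives $0\le\ln|\mathcal H|-q\,\mathbb EM/8+4q\beta T$, which is the claim. ∎

### A.2 Proof of Theorem 1(i) and Corollary 2

Let $\mathsf S^\circ$ denote Algorithm 1 with every query answered correctly.

**Lemma 8.** The map $\mathsf S^\circ$ preserves the core. If $c(x)=c(\bar x)$, then $\mathrm{TV}(\mathsf S^\circ x,\mathsf S^\circ\bar x)\le\beta/2$.

*Proof.* Only moves within orbits are kept, so the core is preserved. Let $K_j$ be the kernel that draws from $\kappa_j$ and stays put after a false accept. Then $K_j\ge\eta R_j$, and so
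$$K_j^r(u,\cdot)\ge\tfrac12\eta^r\pi_O\qquad(u\in O).\tag{1}$$
Each block of $r$ attempts in step 1 therefore flips $z_j$ with probability at least $\eta^r/4$. The loop stops at the first flip. It ends without one with probability at most $(1-\eta^r/4)^{J/r}\le\beta/(4k)$.

Couple the coins of the two runs so that both aim at the same uniform vector $(z_2,\dots,z_k)$. Except with probability $2(k-1)\beta/(4k)$, the runs enter step 2 in the same $1$-orbit. By (1), they can then be coupled to coalesce with probability at least $\eta^r/2$ in each block of $r$ steps. They remain apart with probability at most $\beta/(4k)$. The total is at most $\beta/2$. ∎

*Proof of Theorem 1(i).* Algorithm 1 asks at most $2kJ$ queries, each comparing an input with an edit of it. If such a pair lies in different $j$-orbits, it differs in the core or in some $z_i$ with $i\ne j$. By Assumption 3, a $j$-invariant member of $\mathcal G$ separates it. Theorem 3(i) therefore applies to every query.

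Define $\mathsf S$ by running these tests at level $\beta/(8kJ)$. It can be coupled to agree with $\mathsf S^\circ$ with probability at least $1-\beta/4$. Lemma 8 now gives both inequalities. The number of edits is $\widetilde O(kJd\Lambda/\gamma^2)$, which is the stated cost. ∎

*Proof of Corollary 2.* Couple $P$ and $Q$ so that the core and label agree. Theorem 1(i) gives
$$|\mathrm{err}_Q(f\circ\mathsf S)-\mathrm{err}_P(f\circ\mathsf S)|\le\beta\tag{2}$$
for all $f$ and all shifts $Q$. Part (a) follows from Hoeffding's inequality.

For (b), the scrubbed examples are independent and identically distributed. Uniform convergence gives
$$\mathrm{err}_P(\hat f\circ\mathsf S)\le\mathrm{err}_P(f^\star\circ\mathsf S)+\varepsilon/2\le\mathrm{err}_P(f^\star)+\beta+\varepsilon/2$$
with probability at least $1-\alpha$. Now apply (2). ∎

### A.3 Proof of Theorem 4(i)

We obtain error $O(\varepsilon)$, after which one rescales $\varepsilon$. Take $n=\lceil\varepsilon^{-1}\ln(2|\mathcal H|)\rceil$ examples of each kind. Run Algorithm 1 with $\beta=\varepsilon$ on all of them. Answer all its queries with one online test, using $q=1$ and probe level $\varepsilon/(10kJ)$. There are at most $4nkJ$ queries. This gives the stated cost and, by Theorem 3(ii), $\mathbb EM=O(\varepsilon n)$.

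Let $f_1$ be the ERM over $\{f_h\}$ on the scrubbed labelled examples. Label each original example from $Q$ by the value of $f_1$ on its scrubbed version. Output the ERM $f_2$ for these labels.

Give each run its own independent random seed for coins and proposed edits, and compare it with $\mathsf S^\circ$ on the same seed. At most $M$ outputs differ. The ideal outputs, with their true labels, are independent samples from laws $P^\circ$ and $Q^\circ$. By Lemma 8, $\mathrm{TV}(P^\circ,Q^\circ)\le\varepsilon$, and $f_{h^\star}$ has zero error under both.

For an event of probability $u$ with empirical frequency $\hat u$, the binomial moment generating function gives $\mathbb Ee^{n(\hat u-2u)}\le1$ and $\mathbb Ee^{n(u-2\hat u)/2}\le1$. Let $\Gamma$ be the maximum of $0$, $\hat u-2u$ and $u-2\hat u$, over the error events of all $f_h$ and the samples from $P^\circ$, $Q^\circ$ and $Q$. Then $\mathbb Ee^{n\Gamma/2}\le1+6|\mathcal H|$, so $\mathbb E\Gamma=O(\varepsilon)$.

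The classifier $f_1$ makes at most $M$ errors on its training set, hence at most $2M$ on the ideal one. Thus $\mathrm{err}_{P^\circ}(f_1)\le4M/n+\Gamma$. The fraction $W$ of wrong labels given to the sample from $Q$ satisfies
$$W\le2\big(\mathrm{err}_{P^\circ}(f_1)+\varepsilon\big)+\Gamma+M/n .$$
Likewise $f_2$ has true empirical error at most $2W$, so $\mathrm{err}_Q(f_2)\le4W+\Gamma$. Taking expectations gives $O(\varepsilon)$. ∎

### A.4 Proof of Theorem 1(ii) and Proposition 5

All four constructions share a form. An input contains a bit $w\in\{\pm1\}$ and a pattern $\zeta\in\{\pm1\}^k$. For a sign function $\sigma$ specified below, the two candidate labels are
$$f_0=w,\qquad f_1=w\sigma .$$
In problem $b\in\{0,1\}$, the label is $f_b$, it is part of the core, and the shortcuts are $z_j=\zeta_jf_b$. Labels are uniform and independent of the other sampled quantities, and they determine $w$. The class $\mathcal G$ consists of the labels and shortcuts of both problems. Unless stated otherwise, training has $\zeta=\mathbf 1$. The reversed group has $\zeta=-\mathbf 1$.

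We always test on a group where $\sigma=-1$, so the problems assign opposite labels to the same inputs. If the learner's views can be coupled to agree with probability $1-\tau$, its two error probabilities sum to at least $1-\tau$.

In the first two constructions, $x=(a,w,\zeta)$, the core is $(a,f_b)$, and $\sigma=\sigma(a,\zeta)$. Let $F_j^b$ flip $\zeta_j$ while preserving $a$ and $f_b$. The $j$-orbit of $x$ in problem $b$ is $\{x,F_j^bx\}$. We have $F_j^0x=F_j^1x$ unless $j$ is *pivotal*, meaning that flipping $\zeta_j$ changes $\sigma$.

*Proof of Theorem 1(ii).* Let $a$ be a uniform $t$-element subset of $[k]$. Set $\sigma=-1$ exactly when $\zeta_j=-1$ for all $j\in a$. In problem $b$, the ideal edit applies $F_j^b$ with probability $\phi$ and otherwise stays put. Its conductance is $\phi$, and its $r$-step density is $1\pm(1-2\phi)^r$. So Assumption 1 holds.

The editor moves to each distinct element of $\{F_j^0x,F_j^1x\}$ with probability $\eta\phi$, and otherwise stays put. It is the same in both problems. Since $\eta+\eta\phi\le1$, it stays put with probability at least $1-2\eta\phi\ge\eta(1-\phi)$. It therefore dominates $\eta$ times either ideal edit.

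False accepts occur only when $j$ is pivotal. They then have probability $\eta\phi\le\delta$ and flip the label. This verifies Assumptions 2 and 3. Being pivotal requires $j\in a$, which has probability $t/k$ under every shift. This gives the average rate.

In training, let the $\zeta_j$ be independent with $\mathbb P(\zeta_j=1)=\rho$. Unlabelled inputs have the same law in both problems. Their labels differ only when $\sigma=-1$, which has probability $(1-\rho)^t$. The views can thus be coupled with $\tau=n(1-\rho)^t$. ∎

*Proof of Proposition 5(i).* Let $a\in\{0,\pm1\}$, with $a=0$ on unedited inputs. Set $\sigma=\mathrm{Maj}(\zeta)$ if $a=0$, and $\sigma=a$ otherwise. With probability $1-\delta$, the editor applies the randomizing edit of problem $b$. With probability $\delta$, it outputs $(\sigma(a,\zeta),-w,\zeta)$. This fault flips both labels and makes $a$ permanently nonzero.

The two editors differ only on calls where $a=0$ and $j$ is pivotal. There $\zeta$ has at least $(k-1)/2$ entries of each sign. Reaching such an input from $\zeta=\pm\mathbf 1$ takes at least $(k-1)/2$ edits without a fault. Each batch is fixed before its faults are drawn, so each of its calls has this property with conditional probability at most $\theta$. Hence we can take $\tau=T\theta$. ∎

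*Proof of Proposition 5(ii).* Let $x=(w,\zeta,\sigma)$, with core $f_b$ and rendering $\sigma$. Choose $\zeta^\star\ne\mathbf 1$ uniformly. Examples and edits are rendered with $\sigma=-1$ exactly when $\zeta=\zeta^\star$. Edit $j$ resamples $\zeta_j$ and preserves $f_b$.

Until $\zeta^\star$ appears, both problems agree with a reference process in which $\sigma$ is always $1$. That process is independent of $\zeta^\star$ and produces at most $T$ patterns other than $\mathbf 1$. So for some $\zeta^\star$ we can take $\tau=T/(2^k-1)$. Test on the group $\zeta=\zeta^\star$. ∎

*Proof of Proposition 5(iii).* Let $x=(w,\zeta,u)$, with $\sigma=\zeta$, core $f_b$ and rendering $u\in[rN]$. Split $[rN]$ uniformly at random into levels $0,\dots,r-1$, each of size $N$. Unedited inputs have a uniform $u$ in level $0$.

Below the top level, the ideal edit keeps $(w,\zeta)$ and draws $u$ uniformly from the next level. At the top, it redraws $u$ within that level and resamples $\zeta$, preserving $f_b$. Assumption 1 holds with $\phi=\frac12$ and with $\pi_O$ uniform on the top-level inputs of $O$. The editor applies the ideal edit with probability $\eta$. Otherwise it keeps $(w,\zeta)$ and draws $u$ from level $0$.

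Until a top-level input is edited, both problems agree with a reference process that never changes $(w,\zeta)$. In that process, draw the values of $u$ without replacement. This changes its law by $o(1)$ as $N\to\infty$. By symmetry of the partition, the observed values are now uniform distinct elements of $[rN]$, whatever their levels. The learner's tree of calls is thus independent of the editor's successes.

An input is at the top only after $r-1$ consecutive successes. Averaged over the partition, we can therefore take $\tau=T\eta^{r-1}+o(1)$. Some fixed partition gives the claimed error. ∎

### A.5 Proof of Theorem 4(ii)

Let $L=\lfloor1/(9\varepsilon)\rfloor$ and $D\ge1$. Inputs are $(b,i,w,\zeta)$, where $b\in[D]$ is a block and $i\in[L]$ is an object. A problem is given by $\omega=(\omega_1,\dots,\omega_D)$, with $\omega_b\in\{\varnothing\}\cup([L]\times[k])$. On object $(b,i)$, the label $f_\omega$ is $w\zeta_j$ if $\omega_b=(i,j)$, and is $w$ otherwise. The core is $(b,i,f_\omega)$ and the shortcuts are $\zeta_jf_\omega$. The decoders $(f_\omega,\zeta_1f_\omega,\dots,\zeta_kf_\omega)$ form a class of size $(Lk+1)^D$.

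Under $P$, the triple $(b,i,w)$ is uniform and $\zeta=\mathbf 1$. Under $Q$, the whole input is uniform. The examples therefore reveal nothing about $\omega$.

On object $(b,i)$, edit $j$ flips only $\zeta_j$ with probability $\eta/2$, flips both $\zeta_j$ and $w$ with probability $\delta$, and otherwise stays put. The first two probabilities are exchanged when $\omega_b=(i,j)$. Assumption 2 holds because $\eta+\delta\le1$. False accepts flip the label, so the class is realizable. The Kullback–Leibler divergence between the two versions of an edit is
$$\gamma\ln(1+\gamma/\delta)\le\gamma^2/\delta .$$

Draw the $\omega_b$ independently, equal to $\varnothing$ with probability $\frac12$ and otherwise uniform. Consider a learner making at most $T$ edits. Let $N_{bij}$ count its edits of type $j$ on object $(b,i)$. Let $\mathbb P_b$ and $\mathbb P_{bij}$ be the laws of its transcript given $\omega_b=\varnothing$ and $\omega_b=(i,j)$, respectively. Convexity and the chain rule give
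$$\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_{bij})\le\frac{\gamma^2}{\delta}\,\mathbb E_bN_{bij}\le\frac{2\gamma^2}{\delta}\,\mathbb EN_{bij}.$$
By the inequalities of Pinsker and Jensen, the average $\bar\tau$ of $\mathrm{TV}(\mathbb P_b,\mathbb P_{bij})$ over $(b,i,j)$ satisfies
$$\bar\tau\le\sqrt{\frac{\gamma^2T}{\delta DLk}} .$$

Let $e_{bi}$ be the output's error under $Q$, conditional on object $(b,i)$. The labels $w$ and $w\zeta_j$ disagree on half of that object's inputs. Hence
$$\mathbb E_be_{bi}+\mathbb E_{bij}e_{bi}\ge\tfrac12\big(1-\mathrm{TV}(\mathbb P_b,\mathbb P_{bij})\big).$$
Dropping nonnegative terms, the expected error under the prior is
$$\frac1{DL}\sum_{b,i}\mathbb Ee_{bi}\ \ge\ \frac1{2L}\operatorname*{avg}_{b,i,j}\big(\mathbb E_be_{bi}+\mathbb E_{bij}e_{bi}\big)\ \ge\ \frac{1-\bar\tau}{4L}.$$
If $T\le\delta DLk/(4\gamma^2)$, this is at least $1/(8L)>\varepsilon$. Substituting $D=\ln|\mathcal H|/\ln(Lk+1)$ proves the bound. ∎
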